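# Exact Damping Thresholds for PD Attitude Control of Foldable Quadrotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional-derivative (PD) feedback brings a rigid body to rest for all positive gains. For a body that folds in flight, stability is usually certified by restricting how it folds. In this article, we determine exactly when no restriction is needed. The inertia tensor may vary arbitrarily with eigenvalues in $[m,M]$, the gains $k_R,k_\Omega$ are scalars, and the commanded torque is delivered without disturbances. For the known-model tracking loop studied by Patnaik and Zhang, with the unweighted geometric or quaternion error, the necessary and sufficient condition is $k_\Omega>\sqrt{k_R}(\sqrt M-\sqrt m)$. Our main result treats a constant desired attitude, an unknown inertia, and folding that conserves the body's angular momentum. Here the same condition is exact over the entire attitude space up to $M/m=17+12\sqrt2$ for the geometric error, and up to $7+4\sqrt3$ for the quaternion error. Beyond these ratios, folding can sustain a coning motion around a locally stable hover, and we obtain the larger exact threshold in closed form. For this model, no locally Lipschitz static feedback works for every inertia range, but one adaptive gain does. Finally, above the quaternion threshold, a sufficiently slow position loop brings the complete vehicle to hover from every initial state.

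## I. Introduction

Foldable quadrotors (FQrs) change their shape in flight to pass through openings [1], [2]. Their attitude loops descend from the geometric and quaternion PD laws for rigid bodies [3]–[5]. These laws need no inertia model for regulation because they dissipate energy. Folding can inject energy, so this argument is lost.

Patnaik and Zhang [1] model an FQr as a switched system. On a sublevel set of the attitude error, they give sufficient dwell-time conditions, which a planner then enforces. They observe that waiting can be conservative near an obstacle, and they leave the complete flight controller on the entire $\mathsf{SO(3)}$ to future work. A recent design for aerial manipulators obtains ultimate boundedness under an average dwell time [6]. Adaptive laws also exist for spacecraft with structured time-varying inertia [7], [8]. All of these give sufficient conditions. They do not decide whether folding can defeat a given pair of gains.

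Sharp conditions are available in Euclidean spaces. The circle criterion [9] is exact for complex perturbations [10]. A threshold of the form $\sqrt M-\sqrt m$ occurs in the contraction of Langevin dynamics [11], and exact PID regions are known for classes of uncertain nonlinear plants [12]. Our analysis of the linearized loop follows the ideas of [9]–[11]. Those results do not settle the problem on the rotation group, where the linear answer turns out to be wrong for large inertia ratios.

Our main result concerns geometric PD regulation of a momentum-conserving body whose principal moments stay in $[m,M]$. The loop is stable under every folding, in the global sense of Definition 2, if and only if $k_\Omega>k_G$, where

$$
k_G=\begin{cases}
\sqrt{k_R}\,(\sqrt M-\sqrt m), & M/m\le 17+12\sqrt2,\\[2mm]
\sqrt{k_R}\,\dfrac{(\sqrt M+\sqrt m)^2}{4(mM)^{1/4}}, & M/m\ge 17+12\sqrt2 .
\end{cases}\tag{1}
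$$

We know of no earlier necessary and sufficient condition for global attitude convergence under arbitrary inertia variation. We study three cases: 1) the precisely known model of [1], 2) unknown inertia in a known range, and 3) an unknown range.

Sections II and III give the models and the attitude errors. Section IV treats the three cases. Section V derives a sharp limit on folding speed and closes the position loop. Section VI discusses examples and limitations, and Section VII concludes.

## II. Problem Statement

Let $R\in\mathsf{SO(3)}$ be the attitude, $\Omega$ the body angular velocity and $u$ the control torque. We write $\hat xy=x\times y$. The commanded torque is assumed to be delivered exactly.

*Assumption 1:* For some $0<m<M$, the inertia $H(t)$ lies in the set $\mathcal H$ of symmetric matrices whose eigenvalues belong to $[m,M]$ and satisfy the triangle inequalities.

Any measurable function $H:[0,\infty)\to\mathcal H$ is called a *schedule*. This includes continuous folding and switching at any rate. The model of [1] is

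$$\dot R=R\hat\Omega,\qquad H\dot\Omega=H\Omega\times\Omega+u. \tag{2}$$

It keeps $\Omega$ continuous at a switch. The balance of angular momentum instead gives

$$\dot R=R\hat\Omega,\qquad \dot\Pi=\Pi\times\Omega+u,\qquad \Pi=H\Omega, \tag{3}$$

with $(R,\Pi)$ absolutely continuous. Model (3) is exact when the moving parts carry no net angular momentum relative to the hub. An example is a set of opposite masses sliding along lines through the center of mass.

*Definition 2:* A closed loop is *fold-stable* if, for every schedule, the errors $(e_R,e_\Omega)$ of Section III tend to zero along every solution, and the desired equilibrium is locally exponentially stable.

Let $k_R,k_\Omega>0$ be the gains, and put

$$k_0=\sqrt{k_R}(\sqrt M-\sqrt m).$$

In the proofs, we choose the units of inertia and time so that $mM=1$ and $k_R=1$. The remaining dimensionless quantities are

$$d=\frac{k_\Omega}{\sqrt{k_R}(mM)^{1/4}},\qquad \delta=\frac{\sqrt M-\sqrt m}{(mM)^{1/4}},\qquad \mu=1+\frac{\delta^2}{2}. \tag{4}$$

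In these units $M+m=2\mu$, and $k_\Omega>k_0$ reads $d>\delta$. The symbols $c,c_1,c_2,\dots$ denote positive constants that do not depend on the schedule.

## III. Error Definitions

For a reference with $\dot R_d=R_d\hat\Omega_d$, let $E=R_d^TR=\exp(\theta\hat n)$ with $|n|=1$, and let $e_\Omega=\Omega-E^T\Omega_d$. We use three standard error functions.

- **(G) Geometric [5]:** $\Phi=\frac12\operatorname{tr}(I-E)=1-\cos\theta$ and $e_R=\sin\theta\,n$.
- **(Q) Quaternion [4]:** $\Phi=4(1-q_0)$ and $e_R=2q$, where $(q_0,q)\in S^3$ is a continuous lift of $E$. The attitude space is then $S^3$, and $|e_R|=\|R-R_d\|$.
- **(W) Weighted [1], [3]:** $\Phi=\frac12\operatorname{tr}[G(I-E)]$ and $\hat e_R=\frac12(GE-E^TG)$. Here $G$ is diagonal with distinct positive entries. Its scale is absorbed into $k_R$ so that the two largest entries sum to $2$.

Put $e=Ee_R$ and $\omega=Ee_\Omega$. Differentiation gives

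$$\dot E=\hat\omega E,\qquad \dot\Phi=e\cdot\omega,\qquad \dot e=C\omega,\qquad e_\Omega\cdot\dot e_R=\omega\cdot C\omega. \tag{5}$$

For (Q), $C=q_0I-\hat q$. For (W), $C=\frac12(\operatorname{tr}[EG]I-EG)$, and (G) corresponds to $G=I$. These formulas give the following facts.

1. $\Phi\ge0$, and the desired attitude is its only zero and is a nondegenerate minimum.
2. At a critical point, the Hessian of $\Phi$ is $C$. It has a negative eigenvalue at every undesired critical point.
3. The critical set is a finite union of compact manifolds, and the Hessian is nondegenerate in the normal directions. The only nonisolated critical points are the half-turns for (G), where the eigenvalues are $-1,0,0$.
4. For (G) and (Q), $n$ is an eigenvector of $C$. On $n^\perp$, $C$ is the rotation by $-\theta/2$ about $n$, multiplied by $\cos(\theta/2)$ for (G) and by $1$ for (Q).

*Lemma 3:* Set $\alpha_0=1$ and $\gamma=\max\{\Phi-1,0\}$ for (G). Set $\alpha_0=1/\sqrt2$ and $\gamma=0$ for (Q) and (W). At every attitude, $\|C\|\le1$, and for $0<\alpha\le\alpha_0$ the matrix

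$$N=(1-2\alpha^2)I+2\alpha^2(C+\gamma I)$$

satisfies $\|N\|\le1$.

*Proof:* For (Q), $C$ is normal with eigenvalues $q_0$ and $q_0\pm i|q|$. For (G) and (W), unit vectors $x,y$ satisfy $x^TCy=-\frac12\operatorname{tr}[EG\hat x\hat y]$. The matrix $\hat x\hat y$ has rank at most two and norm at most one. Von Neumann's trace inequality therefore bounds $|x^TCy|$ by half the sum of the two largest weights, which is $1$.

The matrix $N$ is a convex combination of $I$ and its value at $\alpha=\alpha_0$. For (Q) and (W), that value is $C$. For (G), it is the normal matrix $2C+(2\gamma-1)I$, with eigenvalues $2\max\{\cos\theta,0\}-1$ and $|\cos\theta|\pm i\sin\theta$. ∎

## IV. Controller Design and Stability Analysis

We begin with two lemmas. The first describes exactly what folding can do at one instant. The second turns a dissipation inequality into almost global convergence.

*Lemma 4:* Let $mM=1$ and $\omega,L\in\mathbb R^3$. There is $J\in\mathcal H$ with $J\omega=L$ if and only if

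$$|L-\omega|^2\le\delta^2\,L\cdot\omega. \tag{6}$$

*Proof:* Inequality (6) is the same as $(L-m\omega)\cdot(M\omega-L)\ge0$. It is necessary because $(J-mI)(MI-J)$ is positive semidefinite.

Conversely, let $v=M\omega-L$. If $v=0$, take $J=MI$. Otherwise, (6) says $|v|^2\le(M-m)\,v\cdot\omega$. The matrix $J=MI-vv^T/(v\cdot\omega)$ maps $\omega$ to $L$. Two of its eigenvalues equal $M$ and the third lies in $[m,M]$, so $J\in\mathcal H$. ∎

*Lemma 5:* Consider a smooth system $\dot x=f(x,H(t))$, where $x$ consists of the attitude error and a vector $p\in\mathbb R^3$. Put $z=(e,p)$, and suppose that $f$ vanishes on $Z=\{z=0\}$. Let $V$ be $C^1$, proper and bounded below, and smooth near $Z$ with zero differential on $Z$. Suppose that

- $\dot V\le-c|z|^2$ for all $H\in\mathcal H$;
- the Hessian of $V$ is positive definite at the desired equilibrium and has a negative direction at every other point of $Z$.

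Then:

1. every solution converges exponentially to a point of $Z$;
2. the desired equilibrium is locally exponentially stable, uniformly over schedules;
3. for each schedule, almost every initial state converges to the desired equilibrium.

*Proof:* See Appendix A.

### A. Case with a known model

For (2), the known-model controller of [1] is

$$u=-k_Re_R-k_\Omega e_\Omega-H\Omega\times\Omega+H\tfrac{d}{dt}(E^T\Omega_d).$$

For every smooth reference, it gives

$$\dot E=E\hat e_\Omega,\qquad H(t)\dot e_\Omega=-k_Re_R-k_\Omega e_\Omega. \tag{7}$$

*Proposition 6:* If $k_\Omega>k_0$, then (7) has the three properties of Lemma 5 for each of the errors (G), (Q) and (W). For (G) and (Q), the loop is fold-stable only if $k_\Omega>k_0$. For these two errors and $k_\Omega<k_0$, some periodic switching among finitely many configurations makes the desired equilibrium unstable.

*Proof:*

*1) Sufficiency.* Write $w=e_\Omega$, $F=e_R+dw$ and $a=H^{-1}F=-\dot w$. Consider the Lyapunov candidate

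$$U=\Phi+\tfrac d2\,e_R\cdot w+\left(\tfrac12+\tfrac{d^2}4\right)|w|^2 .$$

We use (5), the bound $\|C\|\le1$, and (6) for the pair $(a,F)$ to obtain

$$
\begin{aligned}
\dot U&=(F-a)\cdot w-d|w|^2+\tfrac d2\,\omega\cdot C\omega-\tfrac d2F\cdot a\\
&\le\delta|w|\sqrt{F\cdot a}-\tfrac d2\left(|w|^2+F\cdot a\right)\\
&\le-\tfrac{d-\delta}{2}\left(|w|^2+F\cdot a\right).
\end{aligned}
$$

Since $F\cdot a\ge|F|^2/M$, this is at most $-c(|e|^2+|w|^2)$.

Next, $U=\Phi-\frac14|e_R|^2+\frac14|F|^2+\frac12|w|^2$. At the desired attitude $0<C\le I$, so the Hessian of $U$ is positive definite there. On $w=0$ we have $U=\Phi$, which gives a negative direction at the other equilibria. Lemma 5 applies.

*2) Necessity.* For later use, we treat both equations

$$H\ddot\eta+d\dot\eta+\eta=0,\qquad \tfrac{d}{dt}(H\dot\eta)+d\dot\eta+\eta=0. \tag{8}$$

The first is the linearization of (7). Identify the roll-pitch plane with $\mathbb C$, and set

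$$\lambda=\epsilon+i,\qquad h=-(1+d\lambda)/\lambda^2. \tag{9}$$

At $\epsilon=0$ we have $h=1+id$, and the pair $(\omega,L)=(1,h)$ satisfies (6) exactly when $d\le\delta$. If $d<\delta$, it still does so for small $\epsilon>0$. Lemma 4 supplies $H_0\in\mathcal H$ that maps $1$ to $h$.

Let $H(t)$ be $H_0$ with its principal axes rotated through the angle $t$ about the yaw axis. Then $H(t)e^{\lambda t}=he^{\lambda t}$. The two equations in (8) have the solutions $e^{\lambda t}/\lambda^2$ and $e^{\lambda t}/\lambda$, respectively.

The derivative of the period map therefore has the eigenvalue $e^{2\pi\epsilon}$. This proves instability for $d<\delta$ and excludes exponential stability for $d=\delta$. An eigenvalue outside the unit circle persists when $H(t)$ is sampled and held on a fine grid, which proves the last claim. ∎

*Remark 7:* Above $k_0$, the dwell time of [1, Proposition 1] can be dropped, and its sublevel set can be replaced by a set of full measure for each schedule. No smaller constant works for all weights, because the instability above persists for $G$ near $I$.

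### B. Case with unknown inertia in a known range

We now take the momentum model (3), a constant $R_d$, and the law

$$u=-k_Re_R-k_\Omega\Omega. \tag{10}$$

This law uses no information about the schedule. With $L=E\Pi$, the normalized closed loop is

$$\dot E=\hat\omega E,\qquad \dot L=-e-d\omega,\qquad L=EH(t)E^T\omega. \tag{11}$$

The quaternion counterpart of (1) is

$$
k_Q=\begin{cases}
\sqrt{k_R}\,(\sqrt M-\sqrt m), & M/m\le 7+4\sqrt3,\\[2mm]
\sqrt{k_R}\,\dfrac{M+m}{2\sqrt2\,(mM)^{1/4}}, & M/m\ge 7+4\sqrt3 .
\end{cases}\tag{12}
$$

*Proposition 8 (main result):* Consider (3) and (10) under Assumption 1. Let $k_*=k_G$ for (G) and $k_*=k_Q$ for (Q).

(a) The closed loop is fold-stable **if and only if** $k_\Omega>k_*$.

(b) If $k_\Omega>k_*$, it has the three properties of Lemma 5. The same holds for (W) if $k_\Omega>k_Q$.

(c) For (G) and (Q), suppose $k_0<k_\Omega\le k_*$. The desired equilibrium is locally exponentially stable, uniformly over schedules. Nevertheless, some smooth periodic schedule sustains a periodic motion with constant $|e_R|>0$. If $k_\Omega<k_*$, every state in a nonempty open set starts such a motion, under a schedule that depends on the state.

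*Proof:* Define

$$\alpha=\min\{\delta/2,\alpha_0\},\qquad d_*=\alpha+\frac{\delta^2}{4\alpha}. \tag{13}$$

If $\delta\le2\alpha_0$, then $d_*=\delta$. Otherwise, $d_*=1+\delta^2/4$ for (G), and $d_*=\mu/\sqrt2$ for (Q) and (W). The values $\delta=2$ and $\delta=\sqrt2$ correspond to the ratios $17+12\sqrt2$ and $7+4\sqrt3$. By (4), $d_*$ is thus the normalized form of (1) and (12). Note also that $d_*\ge2\alpha$.

*1) A common Lyapunov function.* Put $Y=L+2\alpha e$ and $\beta=1+\alpha d-2\alpha^2$, and consider

$$V=\tfrac14|L|^2+\tfrac14|Y|^2+\beta\Phi+\alpha^2\gamma^2. \tag{14}$$

This function is $C^1$ and does not contain $H$. Along (11),

$$\dot V=-L\cdot e-\alpha|e|^2-d\,L\cdot\omega+\alpha Y\cdot C\omega+(1-2\alpha^2+2\alpha^2\gamma)\,e\cdot\omega .$$

Substitute $e=(Y-L)/(2\alpha)$. The first two terms become $(|L|^2-|Y|^2)/(4\alpha)$. The terms containing both $Y$ and $\omega$ become $Y\cdot N\omega/(2\alpha)$. Completing squares yields the identity

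$$
\dot V=\frac{|L-\omega|^2-|Y-N\omega|^2-\left(|\omega|^2-|N\omega|^2\right)}{4\alpha}-(d-\alpha+\alpha\gamma)\,L\cdot\omega. \tag{15}
$$

Since $\gamma\ge0$ and $L\cdot\omega\ge0$, Lemmas 3 and 4 give

$$\dot V\le-\frac{|Y-N\omega|^2}{4\alpha}-(d-d_*)\,L\cdot\omega. \tag{16}$$

*2) Convergence for $d>d_*$.* We have $L\cdot\omega\ge m\max\{|L|^2,|\omega|^2\}$ and

$$2\alpha|e|\le|Y-N\omega|+|\omega|+|L|.$$

Hence $\dot V\le-c(|e|^2+|L|^2)$. Moreover $\beta>1$, so $V$ is nonnegative and proper, and its Hessian at the desired equilibrium is positive definite. It is smooth near all equilibria, since $\Phi=1$ is not a critical value for (G).

At an undesired equilibrium, take a unit eigenvector of $C$ with eigenvalue $\kappa\in[-1,0)$. Move the attitude in this direction while keeping $L=-\alpha e$. Along this curve, $V=\frac{\alpha^2}2|e|^2+\beta\Phi+\alpha^2\gamma^2$. Its second derivative is

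$$\kappa\left(\alpha^2\kappa+\beta+2\alpha^2\gamma\right)<0,$$

because $\alpha\le1<\beta$. Lemma 5 now proves (b).

*3) The local threshold.* For (G) and (Q), the linearization is the second equation in (8). By the proof of Proposition 6, the loop is not fold-stable if $d\le\delta$.

If $d>\delta$, apply (15) to the linearization, with $C=N=I$, $\Phi=|e|^2/2$, $\gamma=0$ and $\alpha=\delta/2$. This gives a strict common quadratic Lyapunov function. The nonlinear remainder is uniform over $\mathcal H$, so the local statement in (c) follows.

*4) A criterion for steady coning.* It remains to treat $\delta>2\alpha_0$ and $d\le d_*$. Suppose that a state has $0<\theta<\pi$, with $e$ and $L$ linearly independent. Suppose also that some $\omega$ satisfies (6) and

$$e\cdot\omega=0,\qquad L\cdot C\omega=|e|^2,\qquad L\cdot(e+d\omega)=0. \tag{17}$$

By fact 4 of Section III, the velocities $\dot e=C\omega$ and $\dot L=-e-d\omega$ then leave $\theta$, $|e|^2$, $e\cdot L$ and $|L|^2$ stationary. An infinitesimal motion of two independent vectors that preserves their Gram matrix is a rotation. Hence there is $\nu$ with

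$$\dot\theta=0,\qquad\dot n=\nu\times n,\qquad\dot L=\nu\times L.$$

By Lemma 4, choose $H_0\in\mathcal H$ with $EH_0E^T\omega=L$. System (11) is equivariant under $(n,L,H)\mapsto(Sn,SL,SHS^T)$ for every $S\in\mathsf{SO(3)}$. With $S(t)=\exp(t\hat\nu)$, the curve $(\theta,S(t)n,S(t)L)$ therefore solves (11) for the schedule $S(t)H_0S(t)^T$. This solution is periodic and has constant $|e_R|>0$.

*5) Existence of coning.* Take

$$
\begin{array}{lll}
\text{(G):}\quad s=4/\delta^2, & \theta=\arccos s, & \chi=(1+s)/2,\\
\text{(Q):}\quad s=2/\mu, & \theta=2\arccos s, & \chi=1.
\end{array}
$$

In both cases, $0<s<1$ because $\delta>2\alpha_0$. Choose any axis $n$ and any $\omega\perp n$ with $|\omega|^2=|e|^2/\chi$. Let $\omega'$ be $\omega$ rotated about $n$ through $-\arccos s$, and put

$$L=\omega'-\frac{d\,s}{\chi}\,e.$$

Fact 4 gives $L\cdot C\omega=\chi|\omega|^2=|e|^2$. Also $L\cdot\omega=s|\omega|^2$ and $L\cdot e=-d\,s|\omega|^2$. Thus (17) holds.

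Since $|L|^2=(1+d^2s^2/\chi)|\omega|^2$, condition (6) becomes

$$d^2\le\frac{2\chi(\mu s-1)}{s^2}.$$

The right side equals $(1+\delta^2/4)^2$ for (G) and $\mu^2/2$ for (Q). In both cases it is $d_*^2$. Coning therefore exists for every $d\le d_*$, which completes (a).

Finally, (17) is a linear system for $\omega$ with coefficient vectors $e$, $C^TL$ and $L$. These are independent, because $C^T$ turns the nonzero component of $L$ in $n^\perp$ through $\theta/2$. Its solution thus depends continuously on the state. For $d<d_*$, inequality (6) is strict and persists at all nearby states. This completes (c). ∎

*Remark 9:* The second branches of (1) and (12) come from the geometry of rotations. In a flat space with a linear spring, $C=I$, and (15) gives the threshold $k_0$ at every ratio. As $m\to0$ with $M$ fixed, $k_0$ stays bounded while $k_G$ and $k_Q$ diverge. The mechanism is related to the coning drift of gyroscopes [13]: a closed loop of attitudes can have a nonzero mean angular velocity. The damping torque then has a nonzero mean, which can cancel the mean restoring torque.

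*Remark 10:* If $H(t)$ is known and differentiable, the law

$$u=-k_Re_R-k_\Omega e_\Omega+\tfrac d{dt}(HE^T\Omega_d)-\Pi\times\Omega+He_\Omega\times e_\Omega$$

reduces (3) to (11) with $L=EHe_\Omega$. The same thresholds therefore govern tracking with this law.

### C. Case with an unknown range

A rigid body can be regulated by one static law that works for all inertias [3], [4]. Proposition 8 shows that PD loses this property under folding. The next result shows that no other locally Lipschitz static law recovers it.

*Proposition 11:* Let $R_d$ be constant, and let $u$ be any locally Lipschitz function of $\Omega$ and the attitude, on $\mathsf{SO(3)}$ or $S^3$. There exist $0<m<M$, a schedule and a solution of (3) such that $(R,\Omega)$ does not converge to $(R_d,0)$.

*Proof:* See Appendix B.

One controller state removes this obstruction. We use the high-gain update of Willems and Byrnes [14].

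*Proposition 12:* For any of the three errors, apply (10) to (3) with

$$\dot k_\Omega=k_a|\Omega|^2,\qquad k_a>0,\qquad k_\Omega(0)>0.$$

For every range $[m,M]$, schedule and initial state, $k_\Omega$ has a finite limit and $(e_R,\Omega)\to0$. For (Q), this means that $R\to R_d$ from every initial state.

*Proof:* By (11),

$$\tfrac d{dt}|L|\le\max|e|-d(0)|L|/M. \tag{18}$$

Hence $L$ is bounded and solutions exist for all time. Use (14) with the current value of $d$. The right side of (16) gains the term $\alpha\dot d\,\Phi\le c_1|\omega|^2$.

If $d$ were unbounded, we would eventually have $V\ge0$ and $\dot V\le-|\omega|^2$. Then $\omega$ would be square integrable and $d$ bounded, a contradiction. Thus $d$ has a finite limit, and $\omega$ and $L$ are square integrable.

Since $\dot L$ is bounded, Barbalat's lemma gives $L\to0$. Hence $\omega\to0$ and $\dot e\to0$. Integrating $\dot L=-e-d\omega$ over $[t,t+1]$ now gives $e\to0$. ∎

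## V. Control-Aware Folding and Position Control

Above the threshold, a planner does not need to time the folds. By (14) and (16), $\Phi(t)\le V(0)$ for all later folding, which bounds the attitude excursion of (11). Below the threshold, the planner can limit the folding speed. The usual energy estimate gives such a limit, and we show that its constant is optimal.

*Proposition 13:* Consider (3) and (10). For any of the three errors, if $H$ is Lipschitz with $\|\dot H\|\le\ell<2k_\Omega$, then $(e_R,\Omega)\to0$ along every solution. Conversely, take (G) or (Q) and suppose that

$$k_\Omega<\sqrt{k_R}\,\frac{M-m}{\sqrt{2(M+m)}}.$$

Then for every $\ell>2k_\Omega$, some schedule with $\|\dot H\|\le\ell$ makes the desired equilibrium unstable.

*Proof:* The energy $\frac12\Pi\cdot H^{-1}\Pi+\Phi$ has derivative $-d|\Omega|^2-\frac12\Omega\cdot\dot H\Omega$. Hence $\omega$ is square integrable, and we conclude as in Proposition 12.

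For the converse, use $\lambda=\epsilon+i/\sqrt\mu$ in (9). As $\epsilon\to0$, the number $h=h_1+ih_2$ tends to $\mu+id\sqrt\mu$. Take

$$H_0=\begin{bmatrix}h_1&h_2&0\\h_2&h_1&0\\0&0&h_1+h_2\end{bmatrix}.$$

The hypothesis says $d\sqrt\mu<(M-m)/2$, so $H_0\in\mathcal H$ for small $\epsilon>0$. Rotating its axes about the yaw axis at rate $1/\sqrt\mu$ gives instability, as in Proposition 6. This schedule has $\|\dot H\|=2h_2/\sqrt\mu$, which tends to $2d$. ∎

We next close the position loop. Let $r$ be the position of the center of mass, $g$ the gravitational acceleration, and $\mathbf i_3$ the upward unit vector. With thrust $f$ per unit mass,

$$\ddot r=fR\,\mathbf i_3-g\,\mathbf i_3. \tag{19}$$

We use nested saturations in the manner of Teel [15]. Let $\operatorname{sat}$ clip each component to $[-1,1]$, and set

$$
\begin{gathered}
X_1=2\varepsilon^2r/g,\qquad X_2=2\varepsilon\dot r/g,\\
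a=-\operatorname{sat}\left(X_2+\tfrac14\operatorname{sat}X_1\right),\qquad f=\tfrac g2|a+2\mathbf i_3|.
\end{gathered}\tag{20}
$$

Let $R_d$ be the shortest rotation taking $\mathbf i_3$ to the direction of $a+2\mathbf i_3$. It is a smooth function of $a\in[-1,1]^3$. The thrust is positive and bounded.

*Proposition 14:* Apply (10) with the error (Q), together with (20), to the vehicle (3), (19). If $k_\Omega>k_Q$, there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$,

$$(r,\dot r,R,\Omega)\to(0,0,I,0)$$

for every schedule and every initial state.

*Proof:* See Appendix C.

## VI. Results and Discussion

The main simulation of [1] uses $k_R=0.0424$ and $k_\Omega=0.0296$. By Gershgorin's theorem, both of its true inertia tensors have eigenvalues in $[0.01,0.04]$. For this range,

$$k_0=k_G=k_Q\approx0.0206<0.0296.$$

With the unweighted errors, these gains therefore need no dwell time in either (7) or (11). The same holds for distinct weights whose two largest entries sum to at most $4.1$ before rescaling.

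The coning construction can be checked by hand. Take (G) with $\delta^2=8$, so that $M/m\approx98$. The local threshold is $2\sqrt2$ and the global threshold is $3$. Let $d=3$, let $E$ be the rotation by $60^\circ$ about the first axis, and put

$$\nu=(-\sqrt3,\,1,\,0),\qquad \omega=\tfrac12(0,\,1,\,-\sqrt3),\qquad L=-\tfrac12(2\sqrt3,\,1,\,\sqrt3).$$

Then $\omega=\nu-E\nu$, $\nu\times L=-e-3\omega$, and $|L-\omega|^2=4=8\,L\cdot\omega$. The vehicle keeps a $60^\circ$ error forever, although hover is locally exponentially stable under every schedule.

The results have the following limits. Necessity refers to the whole class $\mathcal H$, in which the principal axes may rotate, so a particular mechanism may need less damping. For the weighted error, we prove sufficiency only. We do not claim that the coning motions attract nearby states under a fixed schedule. Motor lag, errors in rotor allocation and external disturbances are not modeled.

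## VII. Conclusion

We determined exactly which geometric and quaternion PD gains withstand arbitrary folding within a given inertia range. For the momentum model, local stability implies global convergence of the errors up to a critical inertia ratio. Beyond that ratio, steady coning sets a larger threshold. An adaptive damping gain removes the need to know the range, and the quaternion threshold also suffices for the complete vehicle with a slow position loop. Exact thresholds for matrix gains and for actuators with lag remain open.

## References

[1] K. Patnaik and W. Zhang, "Adaptive attitude control for foldable quadrotors," arXiv:2209.08676, 2022.

[2] D. Falanga, K. Kleber, S. Mintchev, D. Floreano, and D. Scaramuzza, "The foldable drone: A morphing quadrotor that can squeeze and fly," *IEEE Robot. Autom. Lett.*, vol. 4, 2019.

[3] D. E. Koditschek, "The application of total energy as a Lyapunov function for mechanical control systems," *Contemp. Math.*, vol. 97, 1989.

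[4] J. T.-Y. Wen and K. Kreutz-Delgado, "The attitude control problem," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[5] T. Lee, M. Leok, and N. H. McClamroch, "Geometric tracking control of a quadrotor UAV on SE(3)," in *Proc. IEEE Conf. Decis. Control*, 2010.

[6] R. D. Yadav, S. Gupta, A. Sharma, S. Mishra, W. Pan, S. Roy, and S. Baldi, "A switched adaptive control framework for aerial manipulators under dynamic transitions," arXiv:2609.24761, 2026.

[7] A. Weiss, I. Kolmanovsky, and D. S. Bernstein, "Inertia-free attitude control of spacecraft with unknown time-varying mass distribution," in *Proc. Int. Astronaut. Congr.*, IAC-11-C1.5.9, 2011.

[8] D. Thakur, S. Srikant, and M. R. Akella, "Adaptive attitude-tracking control of spacecraft with uncertain time-varying inertia parameters," *J. Guid. Control Dyn.*, vol. 38, 2015.

[9] G. Zames, "On the input-output stability of time-varying nonlinear feedback systems, Part II," *IEEE Trans. Autom. Control*, vol. 11, 1966.

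[10] D. Hinrichsen and A. J. Pritchard, *Mathematical Systems Theory I*. Springer, 2005.

[11] P. Monmarché, "Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalised Langevin diffusions," arXiv:2009.10828, 2020.

[12] C. Zhao, J. Zhu, and L. Guo, "Necessary and sufficient criteria for global PID regulation of nonlinear uncertain system," arXiv:2610.32703, 2026.

[13] L. E. Goodman and A. R. Robinson, "Effect of finite rotations on gyroscopic sensing devices," *J. Appl. Mech.*, vol. 25, 1958.

[14] J. C. Willems and C. I. Byrnes, "Global adaptive stabilization in the absence of information on the sign of the high frequency gain," in *Analysis and Optimization of Systems*. Springer, 1984.

[15] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

## Appendix

### A. Proof of Lemma 5

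Solutions are bounded, and $z$ is square integrable with bounded derivative. Hence $z\to0$, and each solution approaches one component of $Z$. On that component, $V$ has a constant value $V_*$.

By fact 3 of Section III, the distance to $Z$ is locally comparable to $|z|$. Thus $0\le V-V_*\le c_1|z|^2$ for large $t$. It follows that $V-V_*$ and $\int_t^\infty|z|^2$ decay exponentially. The Cauchy–Schwarz inequality on unit intervals shows that $\int_t^\infty|z|$ does too. Since $|\dot x|\le c_2|z|$ near $Z$, property 1 follows. Property 2 holds because $V$ minus its equilibrium value is comparable to $|z|^2$ near the desired equilibrium.

For property 3, we use a cone argument. Center coordinates at an undesired point of $Z$. Split them as $x=(x_0,x_1)$, with $x_0$ tangent to $Z$ and $x_1$ normal to it. The linearization of $f$ and the quadratic Taylor term $V_2$ of $V$ depend only on $x_1$. The second-order terms of the dissipation inequality give $\dot V_2\le-c_3|x_1|^2$ along the linearization.

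Put $P=-V_2-\epsilon|x_0|^2$. Along the linearization, for any $b>0$,

$$\dot P-bP\ge(c_3-bc_4)|x_1|^2-2\epsilon c_4|x_0||x_1|+b\epsilon|x_0|^2.$$

Choose $b=c_3/(2c_4)$, and then $\epsilon>0$ so small that the right side is positive definite.

In a small closed ball $B$, the Jacobian of $f$ is close to its value at the center, uniformly over $\mathcal H$. The difference $\xi$ of two solutions in $B$ therefore satisfies $\frac d{dt}P(\xi)\ge bP(\xi)$. If both solutions stay in $B$ for all $t\ge j$, boundedness forces $P(\xi(j))\le0$.

Now fix a schedule. The states at time $j$ whose solutions stay in $B$ form a closed set. The form $P$ has a positive direction, and this set meets each line in that direction at most once. By Fubini's theorem, it has measure zero. So does its preimage at time $0$, since the flow is locally bi-Lipschitz.

The interiors of finitely many such balls cover the undesired equilibria. A solution that converges to one of these equilibria stays in one ball from some integer time $j$ onward. A countable union of null sets completes the proof. ∎

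### B. Proof of Proposition 11

Write the closed loop as $\dot E=\hat\omega E$, $\dot L=\tau(E,\omega)$, using the lift of $E$ if the law is defined on $S^3$. If $\tau(\cdot,0)$ vanishes identically, every attitude at rest is an equilibrium, and we are done.

Otherwise, there are an attitude $E_0$, a unit vector $b$ and constants $c,\varrho>0$ with the following property: $b\cdot\tau\ge c$ whenever $E$ is within the rotation angle $\varrho$ of $E_0$ and $|\omega|\le\varrho$. Put

$$\bar\tau=\max_{E,\,|\omega|\le1}|\tau|,\qquad \Lambda=24\pi\bar\tau,\qquad T=4\Lambda/c.$$

We take $m=1/M$ with $M$ large, and construct a cycle that starts from any state with $|L|=\Lambda$.

*Steering.* Choose orthonormal vectors $w_1,w_2$, each at $45^\circ$ to $L$. By the Euler angle decomposition, applying $\omega=w_1,w_2,w_1$ for suitable durations in $[0,4\pi)$ reaches $E_0$, on either attitude space. Meanwhile $L$ changes by at most $\Lambda/2$. Hence $L\cdot\omega\ge\Lambda/5$ and $|L|\le3\Lambda/2$. For $M$ large, independently of the starting state, (6) holds throughout. The formula in Lemma 4 gives a measurable schedule that realizes this motion.

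*Charging.* Set $H=MI$ for time $T$. As long as $|\omega|\le1$, we have $|\omega|\le(3\Lambda/2+\bar\tau T)/M$. Choose $M$ so that this bound is below $\min\{1,\varrho,\varrho/T\}$. Then $b\cdot\dot L\ge c$ during the whole phase, and it ends with $|L|\ge5\Lambda/2$.

*Waiting.* Keep $H=MI$ until $|L|=\Lambda$, and repeat the cycle.

If a waiting phase never ends, the solution does not converge to rest. Otherwise, each cycle lasts at least $T$, and $|L|=\Lambda$ at arbitrarily large times. Since $|\Omega|\ge|L|/M$, the claim follows. ∎

### C. Proof of Proposition 14

Put $\omega=E\Omega$, $L=E\Pi$ and $z=(e,L)$. All constants below are independent of $\varepsilon\in(0,1]$ and of the initial state. The closed loop is

$$
\begin{aligned}
\dot E&=(\hat\omega-\hat\Omega_d)E, & \dot L&=-e-d\omega-\Omega_d\times L,\\
\dot X_1&=\varepsilon X_2, & \dot X_2&=\varepsilon(a+\Delta),
\end{aligned}
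$$

where $\Delta=|a+2\mathbf i_3|(R-R_d)\mathbf i_3$ satisfies $|\Delta|\le4|e|\le8$.

Estimate (18) still holds. Hence solutions exist for all time, and the function $V$ of (14) is eventually bounded by a constant. Since $L\cdot(\Omega_d\times L)=0$ and $e$ is bounded, the proof of Proposition 8 gives

$$\dot V\le-c|z|^2+c_1|z||\Omega_d|. \tag{21}$$

Let $\sigma=\operatorname{sat}X_1$ and $y=(\sigma,X_2)$. Almost everywhere, either $\dot a_i=0$, or else $|X_{2i}|\le5/4$ and

$$|\dot a_i|\le\varepsilon\left(|a_i|+|\Delta_i|+\tfrac14|X_{2i}|\right).$$

It follows that

$$|\Omega_d|\le c_2\varepsilon\min\{1,\,|y|+|z|\}. \tag{22}$$

*The outer saturation becomes inactive.* By (21) and (22), $\dot V\le-\frac c2|z|^2+c_3\varepsilon^2$. Thus $\int|z|^2\le c_4$ on every sufficiently late interval of length $1/\varepsilon$. On such an interval,

$$\varepsilon\int|\Delta|\le4\sqrt{c_4\varepsilon}\le\tfrac18$$

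for small $\varepsilon$. While $|X_{2i}|\ge1/2$, the term $a_i$ opposes $X_{2i}$ with magnitude at least $1/4$. Over a late interval of length $T$ spent in that region, $|X_{2i}|$ therefore increases by at most

$$-\tfrac14\varepsilon T+\tfrac18(\varepsilon T+1)=\tfrac18(1-\varepsilon T).$$

Hence each $|X_{2i}|$ falls to $1/2$ or less and afterward stays at most $5/8$. From then on, $a=-X_2-\sigma/4$.

*Convergence.* Consider

$$U=\tfrac12|X_2|^2+\tfrac12\,\sigma\cdot X_2+\tfrac34\sum_{i=1}^3\int_0^{X_{1i}}\operatorname{sat}(s)\,ds.$$

Each integral is at least $\sigma_i^2/2$, so $U\ge0$. Since $\dot\sigma\cdot X_2\le\varepsilon|X_2|^2$,

$$\dot U\le\varepsilon\left(-\tfrac12|X_2|^2-\tfrac18|\sigma|^2+\left(X_2+\tfrac12\sigma\right)\cdot\Delta\right).$$

Together with (21) and (22), this gives

$$\tfrac d{dt}(V+U)\le-(c-c_5\varepsilon)|z|^2+c_5\varepsilon|y||z|-\tfrac\varepsilon8|y|^2.$$

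For small $\varepsilon$, the right side is negative definite. Thus $y$ and $z$ are square integrable with bounded derivatives, and both tend to zero. Consequently $r$, $\dot r$, $a$ and $\Omega$ tend to zero, and $R_d\to I$. Since $\|R-R_d\|=|e|\to0$, we obtain $R\to I$. ∎
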